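\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\medskip\noindent\textbf{Proof:} }{\hspace*{\fill}$\blacksquare$\par\medskip}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Gleason theorem for monotone Choquet integrals\\ on properly infinite von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The natural interpolation which defines the Choquet integral on distributive lattices and their bipolar extensions also makes sense on the projection lattice of a von Neumann algebra, where the spectral theorem supplies the triangulation. There, however, the integral w.r.t.\ a capacity need not be monotone for the operator order.

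We prove that on a properly infinite algebra it is monotone if and only if the capacity is the sum of a positive linear functional and a unitarily invariant capacity. No additivity, convexity or continuity is assumed, and the same holds for bicapacities and for any finite number of reference levels. For capacities, we also find all algebras on which monotonicity forces a decomposition into a linear and an invariant part: they are those whose finite part is abelian. For continuous capacities on $\sigma$-finite algebras, they are those with no summand of type I$_n$, $2\le n<\infty$.

As an application, on a separable infinite-dimensional Hilbert space, every continuous normalized capacity with a monotone Choquet integral is given by the Born rule.

\medskip\noindent{\bf Keywords:} interpolation, Choquet integral, projection lattice, bipolar structure, Gleason's theorem
\end{abstract}

\section{Introduction}
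The Choquet integral \cite{cho} owes its place in decision making to the fact that it gives up additivity while keeping monotonicity: whatever the capacity, an option which dominates another one never gets a lower score. By Schmeidler's theorem \cite{sch}, monotonicity and comonotonic additivity characterize it.

In the finite case the integral is a linear interpolation on a triangulation of the hypercube (Lov\'asz \cite{lov}). Following Koshevoy \cite{kos}, Grabisch and Labreuche \cite{grla} turned this into a general definition. They interpolate along chains in the geometric realization of a distributive lattice, and then on bipolar structures tiled by copies of the lattice. This covers capacities, bicapacities and models with several reference levels.

One would like to know what this principle gives beyond distributive lattices. The basic test case is the lattice of closed subspaces of a Hilbert space, or more generally the projection lattice of a von Neumann algebra. It has a ready-made geometric realization, since an operator with finite spectrum in $[0,1]$ is in a unique way a convex combination of a chain of projections. The interpolation formula therefore applies unchanged. Its monotonicity is no longer automatic, because $a\le b$ does not imply any inclusion between the spectral projections of $a$ and $b$.

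Such integrals have been considered before. Cerreia-Vioglio, Maccheroni, Marinacci and Montrucchio \cite{cmmm} characterize Choquet expectations of self-adjoint operators by comonotonic additivity, normalization, and a restricted form of monotonicity called c-monotonicity. Two families are known to be fully monotone. The first consists of the additive capacities, which extend to positive linear functionals, outside type I$_2$, by Gleason's theorem \cite{gle} and its extensions due to Christensen, Yeadon, and Bunce and Wright \cite{buwr}. The second consists of the unitarily invariant capacities, whose integrals are the non-linear traces of Choquet type of Nagisa and Watatani \cite{nawa1,nawa2} (see also Ninomiya \cite{nin}). To our knowledge, monotone integrals have not been described without one of these two assumptions.

This paper has two goals. The first is to show that on a properly infinite algebra, for instance $B(\HH)$ with $\dim\HH=\infty$, every monotone Choquet integral is the sum of a member of each family (Theorem~\ref{th:uni}), and that this remains true for bipolar scales and multiple reference levels (Theorem~\ref{th:bi}). In particular, on a separable infinite-dimensional Hilbert space, monotonicity and continuity \emph{imply} the additivity which Gleason's theorem assumes. The second goal is to determine, for capacities, exactly which algebras are rigid in this way (Theorem~\ref{th:scope}).

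The method owes much to operator theory. We differentiate the monotonicity condition as in L\"owner's theory \cite{low}, and evaluate it on lacunary spectra, so that it involves the triangular truncation of matrices, whose norm grows logarithmically \cite{kwpe}. This device is familiar from the study of the operator absolute value (see Davies \cite{dav}). We then conclude by means of the theorem of Bunce and Wright and a fixed point theorem of Bader, Gelander and Monod \cite{bgm}.

Section~\ref{sec:prel} defines the interpolation and reduces the problem to a statement about rotations. Section~\ref{sec:main} contains the main results. Section~\ref{sec:appl} applies them to the evaluation of observables on a Hilbert space.

\section{Preliminaries}\label{sec:prel}
\subsection{Projection lattices}
Throughout, $M$ is a von Neumann algebra, $\PP(M)$ is its lattice of projections, and $\MM_n$ is the algebra of complex $n\times n$ matrices. We write $e\sim f$ for Murray--von Neumann equivalence, and $[a>t]$, $[a=t]$ for spectral projections. A \emph{functional} is a bounded Hermitian linear functional on $M$. A function is \emph{invariant} if it is unchanged under $x\mapsto uxu^*$ for every unitary $u\in M$.

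We use the comparison theory of projections as found in \cite[Ch.~6]{kari}. In particular, $M$ is the direct sum of a finite and a properly infinite algebra, and the finite part splits into algebras of types II$_1$ and I$_n$, $n<\infty$. A properly infinite projection is the sum of two, and also of an infinite sequence of, orthogonal projections equivalent to it. Three further results will be needed.
\begin{itemize}
\item[(BW)] If $M$ has no direct summand of type I$_2$, every bounded real function on $\PP(M)$ which is additive on orthogonal pairs extends to a functional \cite[Theorem B]{buwr}.
\item[(BGM)] For every nonempty bounded subset $A$ of the dual space $M^*$, some point of $M^*$ is fixed by all isometries of $M^*$ preserving $A$ \cite[Theorem A]{bgm}.
\item[(H)] The $n\times n$ matrix with entries $1/(j-i)$ for $i\ne j$, and zero diagonal, has operator norm at most $\pi$ (Hilbert's inequality \cite{hlp}).
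\end{itemize}
We put $H_j:=1+\frac12+\cdots+\frac1j$ and $H_0:=0$.

\subsection{Capacities, bicapacities and natural interpolation}
A \emph{scale} is a set $R=\{\rho_0<\cdots<\rho_k\}$ of real reference levels, $k\ge1$, containing the neutral level $0$. We put $d_l:=\rho_{l+1}-\rho_l$. An \emph{option} is a self-adjoint element of $M$ whose spectrum is a finite subset of $[\rho_0,\rho_k]$. It is \emph{pure} if its spectrum lies in $R$. We denote by $\CC_R(M)$ and $\DD_R(M)$ the sets of options and of pure options.

A pure option $x=\rho_0+\sum_l d_l[x>\rho_l]$ amounts to a chain of $k$ projections. We write $x\preceq x'$ if $[x>\rho_l]\le[x'>\rho_l]$ for all $l$. An \emph{elementary step} leads from $x$ to $x+d_lm$, where $m$ is a subprojection of $[x=\rho_l]$. If $x\preceq x'$, one goes from $x$ to $x'$ in $k$ elementary steps, by replacing the projections of the chain one at a time, starting with $l=0$.

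\begin{definition}
A \emph{generalized capacity} is a function $F:\DD_R(M)\to\mathbb{R}$ with $F(0)=0$ and $F(x)\le F(x')$ whenever $x\preceq x'$. It is a \emph{capacity} if $R=\{0,1\}$, and a \emph{bicapacity} if $R=\{-1,0,1\}$. A capacity $\nu$ is \emph{normalized} if $\nu(1)=1$, and \emph{continuous} if $\nu(p_i)\to\nu(p)$ for all sequences $p_i\uparrow p$ or $p_i\downarrow p$.
\end{definition}
A bicapacity is thus defined on the differences $p-q$ of orthogonal projections. These pairs $(p,q)$ form the union of the tiles $[(0,0),(h,1-h)]$, $h\in\PP(M)$, as in the regular mosaics of \cite{grla}.

For $0<t<1$, let $\theta_l(t):=\rho_l+td_l$ if $\rho_l\ge0$, and $\theta_l(t):=\rho_{l+1}-td_l$ otherwise. An option $a$ is rounded to the pure options
\[
a^{[t]}:=\rho_0+\sum_{l=0}^{k-1}d_l\,[a>\theta_l(t)],\qquad\text{which satisfy}\quad\int_0^1a^{[t]}\,dt=a.
\]
\begin{definition}
The \emph{natural extension}, or \emph{Choquet integral}, of a generalized capacity $F$ is
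\[
\overline F(a):=\int_0^1F(a^{[t]})\,dt,\qquad a\in\CC_R(M).
\]
We say that $F$ is \emph{admissible} if $\overline F(a)\le\overline F(b)$ for all options $a\le b$ in the operator order.
\end{definition}
The integral is a finite sum, and $\overline F=F$ on pure options. For a capacity it reads $\overline\nu(a)=\int_0^1\nu([a>t])\,dt$. A positive functional is its own natural extension, hence it is admissible.

\begin{quote}
\textbf{Example 1:} Take $M=\mathbb{C}^n$. For $R=\{0,1\}$ and $R=\{-1,0,1\}$ we obtain the Choquet integrals for capacities and bicapacities. Longer scales give the unipolar and bipolar interpolations between reference levels of \cite[Section 4]{grla}. Here $a\le b$ implies $a^{[t]}\preceq b^{[t]}$, so every generalized capacity is admissible. $\Box$
\end{quote}

\begin{lemma}\label{lem:basic}
Let $F$ be admissible.
\begin{enumerate}
\item If $x$ is pure and $h\le[x=\rho_l]$, then $p\mapsto F(x+d_lp)-F(x)$ is an admissible capacity on $\PP(hMh)$.
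\item The function $x\mapsto-F(-x)$ is admissible for the scale $-R$. If $F$ is a capacity, its conjugate $p\mapsto F(1)-F(1-p)$ is admissible.
\item $F$ is Lipschitz for the operator norm.
\end{enumerate}
\end{lemma}
\begin{proof}
The natural extensions in (i) and (ii) are respectively $\overline F(x+d_la)-F(x)$, $-\overline F(-a)$ and $F(1)-\overline F(1-a)$.

For (iii), let $x,x'$ be pure, $\varepsilon:=\|x-x'\|$ and $\eta:=\varepsilon/(\rho_k-\rho_0)$. Then $a:=(1-\eta)x+\eta\rho_0$ and $b:=(1-\eta)x'+\eta\rho_k$ satisfy $a\le b$. Each eigenvalue has moved by at most $\varepsilon$, so $a^{[t]}=x$ and $b^{[t]}=x'$ outside a set of $t$ of measure at most $2(k+1)\varepsilon/\min_ld_l$. Since $F(\rho_0)\le F\le F(\rho_k)$, the inequality $\overline F(a)\le\overline F(b)$ gives $F(x)\le F(x')+C\varepsilon$, with $C$ independent of $x,x'$.
\end{proof}

Let $N\subseteq M$ be a $*$-subalgebra isomorphic to a matrix algebra, with unit $z$, and identify a unitary $u$ of $N$ with $u+1-z$. To \emph{smooth $F$ over $N$} is to replace it by $\int\chi(u)F(uxu^*)\,du$, where $\chi$ is a smooth probability density on the unitary group of $N$. The new function is admissible, is smooth along the orbits of this group, and has the same values at scalars. By (iii), it tends uniformly to $F$ when $\chi$ concentrates at the identity.

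The next statement is a form of Weyl's monotonicity principle for eigenvalues.
\begin{proposition}\label{prop:weyl}
Every invariant generalized capacity is admissible.
\end{proposition}
\begin{proof}
Let $a\le b$ be options, fix $t$, and put $\theta_l:=\theta_l(t)$, $p_l:=[a>\theta_l]$, $q_l:=[b>\theta_l]$. It suffices to find a unitary $u$ with $up_lu^*\le q_l$ for all $l$, since then $ua^{[t]}u^*\preceq b^{[t]}$.

Let $p_l(s)$ be the range projection of $\exp(sb)p_l$. These projections form a chain depending norm-continuously on $s$, so this chain is unitarily conjugate to $(p_l)$. The spectra being finite, there is $\varepsilon>0$ such that every unit vector $\xi$ in the range of $p_l$ satisfies
\[
\varepsilon\le\langle(a-\theta_l)\xi,\xi\rangle\le\langle(b-\theta_l)\xi,\xi\rangle\le\|b-\theta_l\|\,\|q_l\xi\|^2,
\]
and such that $b\ge\theta_l+\varepsilon$ on the range of $q_l$. As $b\le\theta_l$ on the range of $1-q_l$, it follows that $\|(1-q_l)p_l(s)\|\to0$ when $s\to\infty$.

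If $\|(1-q)p\|$ is small, the range projection of $qp$ is close to $p$, so a unitary close to $1$ moves $p$ under $q$. For large $s$ we apply this to $p_0(s)$ and $q_0$, then within $q_0Mq_0$ to the image of $p_1(s)$ and $q_1$, and so on. Each step preserves the inclusions already obtained.
\end{proof}

\subsection{Rotations}
A \emph{rotation from $e$ to $f$} is a partial isometry $v\in M$ such that $e=v^*v$ and $f=vv^*$ are orthogonal. It defines unitaries $u_\alpha:=\exp\alpha(v-v^*)$, and we write $x_\alpha:=u_\alpha xu_\alpha^*$ for $x\in M$. Thus $e_\alpha+f_\alpha=e+f$ and $e_{\pi/2}=f$. The rotation $-v^*$, from $f$ to $e$, defines the same unitaries. The symbol $\equiv$ means that two functions of $\alpha$ differ by a constant.

A finite orthogonal decomposition $e=\sum_ie^i$ cuts $v$ into \emph{pieces} $ve^i$. Their unitaries commute and have product $u_\alpha$, so the pieces can be performed one after the other. We also use \emph{Euler's decomposition}: if $g\sim e$ is orthogonal to $e+f$, then $SO(3)$ acts on the triple $(e,f,g)$ through a system of matrix units containing $v$, and the effect of $u_\alpha$ is obtained by successive rotations in the moving planes $(e,g)$ and $(f,g)$.

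Let $(h_i)$ be a finite partition of $1$ into projections. A rotation is \emph{adapted} to it if $e\le h_i$ and $f\le h_j$ for some $i\ne j$. It has \emph{room in} a projection $h$ if $h$ contains an infinite orthogonal sequence $g_1,g_2,\ldots$ of projections equivalent to $e$ and orthogonal to $e+f$. Similarly, a projection $e$ is \emph{small} if $1-e$ contains an infinite orthogonal sequence $(g_i)$ of projections equivalent to $e$. Each $g_i$ is then unitarily conjugate to $e$, and $\omega(g_i)\to0$ for every functional $\omega$.

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item An adapted rotation lying in the properly infinite part of $M$ can be cut into finitely many pieces, each having room in some $h_i$.
\item If $M$ is properly infinite, every projection is a finite sum of small ones. In particular, the only invariant functional is $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
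(i) We may suppose $M$ properly infinite. Consider the partition formed by $e$, $f$ and the $h_i(1-e-f)$. After cutting by finitely many central projections, one of its members dominates all the others, by the comparison theorem. This member is properly infinite, for otherwise a nonzero central projection would be a finite sum of finite projections. If it is some $h_i(1-e-f)$, there is room in $h_i$. If it is $e$ or $f$, write $e=e^1+e^2$ with $e^1\sim e^2\sim e$. Each of the two pieces has room in the other half of $e$.

(ii) Apply the same argument to the partition $(p,1-p)$. An invariant functional vanishes on small projections.
\end{proof}

When the pieces in (i) are performed successively, each remains adapted to the moving partition and keeps its room, since it commutes with the unitaries of the other pieces.

\begin{lemma}\label{lem:gen}
Let $\psi$ be a norm-continuous function on the unitary orbit of a finite partition of $1$. If, at each point of the orbit, $\psi$ is unchanged by adapted rotations, then $\psi$ is constant.
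\end{lemma}
\begin{proof}
Let $\mathbf h=(h_i)$ be the partition. The unitaries $u$ such that $\psi(wu\cdot\mathbf h)=\psi(w\cdot\mathbf h)$ for all unitaries $w$ form a norm-closed group. By the Lie product formula, the skew-adjoint $X$ such that $\exp(\mathbb{R}X)$ lies in this group form a closed real vector space. This space contains the skew-adjoint part of each $h_iMh_i$, and $v-v^*$ for each adapted rotation $v$. By polar decomposition and the spectral theorem, the partial isometries in $h_jMh_i$ have a dense real span in $h_jMh_i$. Hence the space contains all skew-adjoint elements. Every unitary of $M$ is the exponential of one of them.
\end{proof}

We can now give the criterion which we shall verify for admissible capacities. The passage from $2\times2$ to $3\times3$ matrices in its proof is standard in work on Gleason's theorem \cite{buwr}.
\begin{proposition}\label{prop:crit}
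Suppose that $M$ has no summand of type I$_2$. Let $\nu:\PP(M)\to\mathbb{R}$ be bounded and norm-continuous, and assume that for every rotation from $e$ to $f$,
\begin{equation}\label{eq:R}
\nu(m+e_\alpha)\equiv\nu(e_\alpha)\qquad\text{for all projections }m\le1-e-f.
\end{equation}
Then $\nu$ is the sum of a functional and an invariant function.
\end{proposition}
\begin{proof}
For orthogonal $p,q$, put $I(p,q):=\nu(p+q)-\nu(p)-\nu(q)$. By (\ref{eq:R}), a rotation with $e\le p$ and $f\le1-p$ changes $\nu(p)$ by $\nu(e_\alpha)-\nu(e)$. Hence $I(p,q)$ is unchanged by rotations from a part of $p$, or of $q$, to a part of $1-p-q$.

We claim that $\nu(e_\alpha)+\nu(f_\alpha)\equiv0$ for every rotation. If some $g\sim e$ is orthogonal to $e+f$, Euler's decomposition shows that $I(e_\alpha,f_\alpha)$ is constant, which is the claim. In general, a maximality argument gives $e=e^1+e^2+e^3$ with $e^1\sim e^2$ and $e^3$ abelian. The changes of $\nu(e)$ and $\nu(f)$ are the sums of the changes for the three pieces, so it suffices to find a projection $g$ for each piece. For the first two, take $e^2$ and $e^1$. For the third, from $e^3$ to $f^3$, the central support of $1-e^3-f^3$ is $1$, since a nonzero central projection under $e^3+f^3$ would define a summand of type I$_2$. Being abelian, $e^3$ is then equivalent to a subprojection of $1-e^3-f^3$. This proves the claim.

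Consequently $I(p,q)$ is also unchanged by rotations from a part of $p$ to a part of $q$, and $I$ is invariant by Lemma~\ref{lem:gen}. Write $(u\cdot\nu)(p):=\nu(u^*pu)$. Then $u\cdot\nu-\nu$ is additive, so by (BW) it is a functional $\delta_u$, with norm bounded independently of $u$. The affine isometries $T_u\omega:=u\cdot\omega-\delta_u$ of $M^*$ satisfy
\[
\nu-T_u\omega=u\cdot(\nu-\omega).
\]
They therefore form a group action, and the orbit of $0$ is bounded. By (BGM) there is a fixed point $\omega$, which we may replace by its Hermitian part. Then $\nu-\omega$ is invariant.
\end{proof}

\section{Monotone interpolation}\label{sec:main}
In the proofs, a given admissible $F$ is scaled so that $F(\rho_k)-F(\rho_0)\le1$.

\subsection{Estimates for matrices}
Let $a=\sum_i\lambda_i\xi_i\xi_i^*$ be a Hermitian matrix with orthonormal eigenbasis $(\xi_i)$ and strictly decreasing eigenvalues. We denote by $\partial_i$ the derivative w.r.t.\ $\lambda_i$, and by $\partial_{ij}$ the derivative along the rotation turning $\xi_i$ towards $\xi_j$. The corresponding velocities of $a$ are $\xi_i\xi_i^*$ and $(\lambda_i-\lambda_j)(\xi_i\xi_j^*+\xi_j\xi_i^*)$. If $\Phi$ is a monotone real function, smooth near $a$, then for all real $s_i$
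\begin{equation}\label{eq:var}
\sum_is_i^2\,\partial_i\Phi+\sum_{i<j}s_is_j\frac{\partial_{ij}\Phi}{\lambda_i-\lambda_j}\ge0,
\end{equation}
because this is the derivative of $\Phi$ in the direction $\zeta\zeta^*$, where $\zeta=\sum_is_i\xi_i$.

In $\MM_{n+1}$, with indices $0,\ldots,n$ and $s=(s_1,\ldots,s_n)$, we write the left side of (\ref{eq:var}) as $s_0^2\,\partial_0\Phi+s_0r(s)+\sigma(s)$. The quadratic form $\sigma$ is then positive semidefinite, and
\begin{equation}\label{eq:row}
r(s)=\sum_{i=1}^ns_i\frac{\partial_{0i}\Phi}{\lambda_0-\lambda_i},\qquad r(s)^2\le4\,\partial_0\Phi\;\sigma(s).
\end{equation}

Let $\psi$ be a smooth function of the rank-one projection $P_0=\xi_0\xi_0^*$. Its derivative along the rotation of $\xi_0$ towards $\xi\perp\xi_0$ is a real-linear function of $\xi$. We call its norm $\gamma$ the \emph{slope} of $\psi$ at $P_0$. The basis $\xi_1,\ldots,\xi_n$ of $\xi_0^\perp$ can always be chosen so that
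\begin{equation}\label{eq:flat}
\partial_{0i}\psi=\gamma/\sqrt n,\qquad i=1,\ldots,n.
\end{equation}
Slopes will be bounded by means of the following lemma.

\begin{lemma}\label{lem:ell}
Let $n\ge2$, let $\sigma$ be a positive semidefinite quadratic form on $\mathbb{R}^n$ of trace at most $1$, and let $\gamma\ge0$. If $\gamma\,|s_1+\cdots+s_j|\le\sqrt{n\sigma(s)}$ for all $s$ and all $j\le n$, then
\[
\gamma\le\varepsilon_n:=\pi\Big(\frac1n\sum_{j=1}^nH_{j-1}^2\Big)^{-1/2}=O(1/\log n).
\]
\end{lemma}
\begin{proof}
Let $s^j$ be the $j$th column of the matrix in (H). Its first $j$ entries have sum $H_{j-1}$. Hence $\gamma^2\sum_jH_{j-1}^2\le n\sum_j\sigma(s^j)\le n\pi^2$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $n\ge2$ and let $F_0,F_1:\PP(\MM_{n+1})\to[0,1]$ be norm-continuous. Assume that for every $c\in(0,1)$ the function
\[
\Phi_c(a):=\int_0^cF_1([a>t])\,dt+\int_c^1F_0([a>t])\,dt
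\]
is monotone on $\{0\le a\le1\}$. Then $\psi:=F_0-F_1$ satisfies $|\psi(e_\alpha)-\psi(e)|\le4\varepsilon_n|\alpha|$ for every rotation with $e$ of rank one.
\end{proposition}
\begin{proof}
Smoothing $F_0,F_1$ with the same density preserves the hypothesis. So we may suppose them smooth, and must bound the slope $\gamma$ of $\psi$ at any $P_0$ by $4\varepsilon_n$. Choose the basis as in (\ref{eq:flat}), and let $P_i$ project onto the span of $\xi_0,\ldots,\xi_i$. For $1>\lambda_0>c>\lambda_1>\cdots>\lambda_n>\lambda_{n+1}:=0$,
\[
\Phi_c(a)=(1-\lambda_0)F_0(0)+(\lambda_0-c)F_0(P_0)+(c-\lambda_1)F_1(P_0)+\sum_{i=1}^n(\lambda_i-\lambda_{i+1})F_1(P_i).
\]
Thus $\partial_0\Phi_c\le1$ and $\tr\sigma=F_1(1)-F_1(P_0)\le1$. Rotations among $\xi_1,\ldots,\xi_n$ fix $P_0$, so $\sigma$ depends neither on $\lambda_0$ nor on $c$. By (\ref{eq:row}), $|r(s)|\le2\sqrt{\sigma(s)}$. Subtracting the limits of $r$ for $c\to\lambda_1$ and $c\to\lambda_0$ gives
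\begin{equation}\label{eq:mult}
\frac{\gamma}{\sqrt n}\,\Big|\sum_{i=1}^n\frac{\lambda_0-\lambda_1}{\lambda_0-\lambda_i}\,s_i\Big|\le4\sqrt{\sigma(s)}.
\end{equation}
For small $\eta>0$, take $\lambda_i:=\frac12-\eta^{2(n-i)+2}$ for $1\le i\le n$, and $\lambda_0:=\frac12+\eta^{2(n-j)+1}$, where $1\le j\le n$. As $\eta\to0$, the coefficient of $s_i$ in the sum tends to $1$ if $i\le j$, and to $0$ otherwise. The forms $\sigma$ do not depend on $j$, and by compactness they converge along a sequence $\eta\to0$. Lemma~\ref{lem:ell}, applied to the limit of (\ref{eq:mult}), yields $\gamma\le4\varepsilon_n$.
\end{proof}

When a rotation has room, we may let $n$ tend to infinity.
\begin{lemma}\label{lem:adj}
Let $F$ be admissible and let $x$ be pure. Consider a rotation from $e\le[x=\rho_{l+1}]$ to $f\le[x=\rho_l]$, with room in $[x=\rho_l]$. Then $F(x_\alpha)\equiv F(\rho_l+d_le_\alpha)$.
\end{lemma}
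\begin{proof}
Let $N\cong\MM_{n+1}$ be a subalgebra containing the rotation, with diagonal projections $e,f,g_1,\ldots,g_{n-1}$ and unit $z$. For a pure option $y$ of $(1-z)M(1-z)$, put
\[
F_y(p):=F(y+\rho_lz+d_lp)-F(\rho_0),\qquad p\in\PP(N).
\]
Let $y'=y+d_jm$ result from an elementary step, and let $0<\beta<1$. Up to a constant, the monotone function $a\mapsto\overline F(y+\beta d_jm+\rho_lz+d_la)$ has the form $\Phi_c$. Indeed, if the intervals $[\rho_j,\rho_{j+1}]$ and $[\rho_l,\rho_{l+1}]$ lie on the same side of $0$, then $(F_0,F_1)=(F_y,F_{y'})$ and $c=\beta$. Otherwise $(F_0,F_1)=(F_{y'},F_y)$ and $c=1-\beta$. By Proposition~\ref{prop:two}, the increments of $F_y$ and $F_{y'}$ between $e$ and $e_\alpha$ differ by at most $4\varepsilon_n|\alpha|$.

Now $x(1-z)$ is joined to $\rho_l(1-z)$ by $k$ elementary steps, taken up or down. Hence the increments of $F(x_\alpha)$ and $F(\rho_l+d_le_\alpha)$ differ by at most $4k\varepsilon_n|\alpha|$, for every $n$.
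\end{proof}

\subsection{The unipolar case}
\begin{proposition}\label{prop:inf}
An admissible capacity $\nu$ satisfies (\ref{eq:R}) for every rotation lying in the properly infinite part of $M$.
\end{proposition}
\begin{proof}
Consider first a projection $p$ and a rotation from $e\le p$ to $f\le1-p$, with room in $p$ or in $1-p$. We show that $\nu(p_\alpha)\equiv\nu(e_\alpha)$. If the room is in $1-p$, this is Lemma~\ref{lem:adj}. If it is in $p$, the same lemma for the conjugate capacity gives $\nu(p_\alpha)\equiv\nu(1-f_\alpha)$. Both conclusions apply to $p':=e+g_2+g_4+\cdots$, so
\[
\nu(p_\alpha)\equiv\nu(1-f_\alpha)\equiv\nu(p'_\alpha)\equiv\nu(e_\alpha).
\]
For a general rotation, apply Lemma~\ref{lem:split} to the partition $(e,m,1-e-m)$ and perform the pieces successively. The first part applies at each stage to the images of $m+e$ and of $e$. Hence $\nu(m+e_\alpha)-\nu(m+e)$ and $\nu(e_\alpha)-\nu(e)$ are both equal to $\sum_i[\nu(e^i_\alpha)-\nu(e^i)]$.
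\end{proof}

\begin{theorem}\label{th:uni}
Let $M$ be properly infinite. A capacity $\nu$ on $\PP(M)$ has a monotone Choquet integral if and only if $\nu=\omega+G$, where $\omega$ is a positive functional and $G$ is an invariant capacity. The decomposition is unique.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition~\ref{prop:weyl}, and uniqueness from Lemma~\ref{lem:split}(ii). If $\nu$ is admissible, Lemma~\ref{lem:basic}(iii) and Propositions~\ref{prop:crit} and \ref{prop:inf} give $\nu=\omega+G$ with $\omega$ a functional and $G$ invariant.

Let $m$ be small, with associated sequence $(g_i)$. Put $p_j:=g_1+\cdots+g_j$. Since $m+p_j$ is conjugate to $p_{j+1}$,
\[
0\le\nu(m+p_j)-\nu(p_j)=\omega(m)+G(p_{j+1})-G(p_j).
\]
Averaging over $j$ gives $\omega(m)\ge0$, as $G$ is bounded. Next, let $p$ be orthogonal to $m$, and let $u$ be a unitary with $umu^*=g_i$. Then
\[
0\le\nu(u(p+m)u^*)-\nu(upu^*)=\omega(g_i)+G(p+m)-G(p),
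\]
and letting $i\to\infty$ gives $G(p)\le G(p+m)$. By Lemma~\ref{lem:split}(ii), both conclusions extend to arbitrary $m$.
\end{proof}

\subsection{The bipolar case and multiple reference levels}
Let $M$ be properly infinite and let $F$ be admissible, for an arbitrary scale. By Lemma~\ref{lem:basic}(i) and Theorem~\ref{th:uni}, each interval of the scale carries a unique functional $\omega_l$ such that
\[
p\mapsto F(\rho_l+d_lp)-d_l\,\omega_l(p)
\]
is invariant, and $\omega_l$ is positive. It remains to treat rotations between levels which are not adjacent, such as the two poles of a bicapacity, and to show that the $\omega_l$ coincide.

\begin{proposition}\label{prop:far}
Let $M$ be properly infinite, $F$ admissible, $x$ pure and $l<l'$. Consider a rotation from $e\le[x=\rho_{l'}]$ to $f\le[x=\rho_l]$.
\begin{enumerate}
\item If it has room in $[x=\rho_l]$, then $F(x_\alpha)\equiv\omega_{l'-1}(x_\alpha)$.
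\item If it has room in $[x=\rho_{l'}]$, then $F(x_\alpha)\equiv\omega_l(x_\alpha)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (ii) is statement (i) for $x\mapsto-F(-x)$, whose functional on $[-\rho_{l+1},-\rho_l]$ is $\omega_l$. We prove (i), for all admissible $F$, by induction on $l'-l$. The case $l'=l+1$ follows from Lemma~\ref{lem:adj}. Let $l'\ge l+2$, and put $\Delta:=\rho_{l'}-\rho_l$, $\Delta':=\rho_{l'}-\rho_{l+1}>0$ and $\omega:=\omega_{l'-1}$.

Build $N\cong\MM_{n+1}$, with unit $z$, as in Lemma~\ref{lem:adj}. Divide the unused projections $g_i$ into two infinite families, with sums $m$ and $m'$. For a rank-one projection $P$ of $N$, define
\[
x(P):=x(1-z)+\rho_lz+\Delta P,\qquad\psi(P):=F(x(P))/\Delta-\omega(P).
\]
Then $x_\alpha=x(e_\alpha)$, and we must show $\psi(e_\alpha)\equiv0$. Smoothing $F$ over $N$ replaces $\omega$ by its own smoothing. It is therefore enough to prove that, for smoothed $F$, the slope $\gamma$ of $\psi$ at any $P_0$ is at most $C\varepsilon_n$, with $C$ depending only on the scale.

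Choose the basis as in (\ref{eq:flat}). For $0\le i\le n$, let $Q_i$ project onto the span of $\xi_1,\ldots,\xi_i$, and put $x^i:=x(P_0)+d_l(m+Q_i)$. Take $1>\beta>\beta_1>\cdots>\beta_n>\beta_{n+1}:=0$, and consider
\[
\Phi(a):=\overline F\big(x(1-z)+\beta d_lm+a\big),\qquad a\in N,
\]
near the matrix with eigenvalues $\lambda_i=\rho_l+d_l\beta_i$ for $i\ge1$, and $\lambda_0$ slightly below $\rho_{l'}$. There
\begin{equation}\label{eq:far}
\Phi(a)=(1-\beta)F(x(P_0))+\beta F(x^0)+\sum_{i=1}^n(\beta_i-\beta_{i+1})\big(F(x^i)-F(x^0)\big)-(\rho_{l'}-\lambda_0)\kappa.
\end{equation}
Here $\kappa=\big(F(y)-F(y-d_{l'-1}P_0)\big)/d_{l'-1}$, where $y$ is $x(P_0)$ or $x^n$ according to the position of the neutral level. So $\kappa$ depends on $a$ only through $P_0$, and $\partial_0\Phi=\kappa\le1/d_{l'-1}$.

\emph{The form $\sigma$ does not depend on $\lambda_0,\beta,\beta_1,\ldots,\beta_n$.} Indeed, $h:=Q_n+m'$ is properly infinite, so Theorem~\ref{th:uni} gives $F(x^0+d_lp)-F(x^0)=\omega'(p)+G'(p)$ on $\PP(hMh)$, with $\omega'$ linear and $G'$ invariant. Substituting in (\ref{eq:far}), we find
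\[
d_l\,\sigma(s)=\omega'(\zeta\zeta^*)+\sum_{i=1}^ns_i^2\big(G'(Q_i)-G'(Q_{i-1})\big),\qquad\zeta:=\sum_{i=1}^ns_i\xi_i.
\]
In particular $\tr\sigma=(F(x^n)-F(x^0))/d_l\le1/d_l$.

By (\ref{eq:row}), $|r(s)|\le2\sqrt{\sigma(s)/d_{l'-1}}$. By continuity this remains true for the form $r$ computed from (\ref{eq:far}) at $\lambda_0=\rho_{l'}$ and any $1\ge\beta\ge\beta_1\ge\cdots\ge\beta_n\ge0$, since its denominators are then at least $\Delta'$. Fix $j$, take $\beta_1=\cdots=\beta_j=\beta$ and $\beta_i=0$ for $i>j$, and call the resulting form $r_\beta$. Its $i$th coefficient is
\[
\frac{(1-\beta)\,\partial_{0i}F(x(P_0))+\beta\,\partial_{0i}F(x^j)}{\Delta-d_l\beta_i}.
\]
For $i>j$ this is affine in $\beta$. For $i\le j$, the rotation of $\xi_0$ towards $\xi_i$ acts on $x^j$ between the levels $\rho_{l'}$ and $\rho_{l+1}$, with room in $m$. Putting $w_i:=\partial_{0i}\,\omega(P_0)$, the induction hypothesis gives $\partial_{0i}F(x^j)=\Delta'w_i$, while $\partial_{0i}F(x(P_0))=\Delta(w_i+\gamma/\sqrt n)$. The coefficient is then
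\[
w_i+\frac{(1-\beta)\Delta}{(1-\beta)\Delta+\beta\Delta'}\,\frac{\gamma}{\sqrt n}.
\]
It follows that for every $j$,
\[
\frac{d_l}{\Delta+\Delta'}\,\frac{\gamma}{\sqrt n}\,|s_1+\cdots+s_j|=|2r_{1/2}(s)-r_0(s)-r_1(s)|\le8\sqrt{\sigma(s)/d_{l'-1}}.
\]
Lemma~\ref{lem:ell}, applied to $d_l\sigma$, gives $\gamma\le C\varepsilon_n$.
\end{proof}

\begin{theorem}\label{th:bi}
Let $M$ be properly infinite and let $R$ be any scale. A generalized capacity $F$ on $\DD_R(M)$, in particular a bicapacity, has a monotone natural extension if and only if $F=\omega+G$, where $\omega$ is a positive functional and $G$ is an invariant generalized capacity. The decomposition is unique.
\end{theorem}
\begin{proof}
Sufficiency and uniqueness are as in Theorem~\ref{th:uni}. Let $F$ be admissible.

We first show that $\omega_l=\omega_{l+1}$ for $0\le l\le k-2$. Take a small projection $e$, with sequence $(g_i)$, and a rotation from $e$ to $g_i$. There is a pure $x$ with $e\le[x=\rho_{l+2}]$ and $g_i\le[x=\rho_l]$ such that the rotation has room in both projections. Both parts of Proposition~\ref{prop:far} apply, so $\omega_{l+1}-\omega_l$ takes the same value at $e$ and at $g_i$. Letting $i\to\infty$, we see that it vanishes on small projections, hence everywhere. Let $\omega$ be the common value of the $\omega_l$, and put $G:=F-\omega$.

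Consider a rotation adapted to the eigenprojections of a pure option $x$, with room in one of them. If this eigenprojection contains $e$ or $f$, then $G(x_\alpha)$ is constant by Proposition~\ref{prop:far}. Otherwise we use Euler's decomposition with $g=g_1$. Each rotation in it has the room $g_2,g_3,\ldots$ in one of the two eigenprojections which it moves, so again $G(x_\alpha)$ is constant. By Lemmas~\ref{lem:split} and \ref{lem:gen}, $G$ is invariant.

Finally, consider an elementary step from $x$ to $x+d_lm$ with $m$ small. Conjugating $m$ to the members $g_i$ of its sequence gives $0\le d_l\,\omega(g_i)+G(x+d_lm)-G(x)$, whence $G(x)\le G(x+d_lm)$. Every elementary step is a succession of such steps, so $G$ is a generalized capacity.
\end{proof}

\subsection{Algebras with a finite part}
We return to capacities. In an algebra of type II$_1$ no nonzero rotation has room, but every projection can be finely divided. For continuous capacities this is sufficient.

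\begin{proposition}\label{prop:fin}
Let $M$ be $\sigma$-finite. A continuous admissible capacity $\nu$ satisfies (\ref{eq:R}) for every rotation lying in the type II$_1$ part of $M$.
\end{proposition}
\begin{proof}
For each $n$, there is a subalgebra $N\cong\MM_2\otimes\MM_n$ with unit $z=e+f$ in which $e_\alpha=\xi\xi^*\otimes1$ and $f_\alpha=\zeta\zeta^*\otimes1$, where $\xi=(\cos\alpha,\sin\alpha)$ and $\zeta=(-\sin\alpha,\cos\alpha)$. Let $A_i(\alpha)$ and $B_i(\alpha)$ be the averages of
\[
\nu(\xi\xi^*\otimes X)\qquad\text{and}\qquad\nu(m+z-\zeta\zeta^*\otimes X)
\]
over the projections $X\in\MM_n$ of rank $i$. For $J:=\{n-b+1,\ldots,n\}$, $1\le b\le n$, we claim that
\begin{equation}\label{eq:fin}
\sum_{i\in J}\frac{H_{n-i}}{i}\,\big(A_i(\alpha)-B_i(\alpha)\big)\quad\text{is a $\pi$-Lipschitz function of }\alpha.
\end{equation}

To prove this, we may smooth $\nu$ over $N$ and then average it over the group $1\otimes U(n)$. Take real orthonormal bases $(x_i)$, $(y_i)$ of $\mathbb{C}^n$, and put $w_{ij}:=\langle x_i,y_j\rangle$. Let $X_q$, $Y_q$ project onto the spans of their first $q$ vectors. For small $\eta>0$, put $\mu_i:=\eta^i$ for $i\le n$, and $\mu_{n+1}:=0$. We apply (\ref{eq:var}) to $\Phi(a):=\overline\nu(a+\frac12m)$, at the matrix with eigenvalues $\frac12+\mu_i$ on $\xi\otimes x_i$ and $\frac12-\mu_i$ on $\zeta\otimes y_i$. Up to a term which does not depend on the eigenvectors,
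\[
\Phi(a)=\sum_{q=1}^n(\mu_q-\mu_{q+1})\big[\nu(\xi\xi^*\otimes X_q)+\nu(m+z-\zeta\zeta^*\otimes Y_q)\big].
\]
The derivatives of $\Phi$ w.r.t.\ the eigenvalues are $A_i-A_{i-1}$ and $B_{i-1}-B_i$. They are nonnegative, and their sum is at most $1$ since $A_n\le B_n$. Rotations among the $\xi\otimes x_i$, or among the $\zeta\otimes y_i$, contribute nothing, by $U(n)$-invariance.

The rotation of $\xi\otimes x_i$ towards $\zeta\otimes y_j$ moves $\xi\xi^*\otimes X_q$ only if $q\ge i$, with velocity $Z+Z^*$, where $Z=\zeta\xi^*\otimes y_jx_i^*$. The differential of $\nu$ at this projection is invariant under the unitaries of $\MM_n$ commuting with $X_q$, and averaging over them turns $y_jx_i^*$ into $(w_{ij}/q)X_q$. So the derivative is $w_{ij}A_q'/q$. In the same way, the term containing $Y_q$ has derivative $w_{ij}B_q'/q$ if $q\ge j$, and $0$ otherwise. Dividing by $\mu_i+\mu_j$ and letting $\eta\to0$, the coefficient in (\ref{eq:var}) tends to $w_{ij}K_{ij}$, where
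\[
K_{ij}=A_i'/i\quad(i<j),\qquad K_{ij}=B_j'/j\quad(i>j),\qquad K_{ii}=(A_i'+B_i')/(2i).
\]
In (\ref{eq:var}), give weight $1$ to $\xi\otimes x_i$ and a common weight $\pm1$ to $\zeta\otimes y_i$ for $i\in J$, and weight $0$ to the other vectors. We get $|\sum_{i,j\in J}w_{ij}K_{ij}|\le1$ for every orthogonal matrix $w$, hence by convexity for every real contraction. For the matrix in (H) divided by $\pi$, this reads $|\sum_{i\in J}H_{n-i}(A_i'-B_i')/i|\le\pi$, which proves (\ref{eq:fin}).

Now let $n\to\infty$ with $b:=\lceil n/\sqrt{\log n}\,\rceil$. The sum of the weights $H_{n-i}/i$ is at least $\frac1n\sum_{i<b}H_i$, which tends to infinity. So it suffices to show that for fixed $\alpha$, uniformly in $i\in J$,
\[
A_i(\alpha)\to\nu(e_\alpha),\qquad B_i(\alpha)\to\nu(m+e_\alpha).
\]
Let $\tau$ be a faithful normal tracial state on the type II$_1$ part. Then $A_i(\alpha)$ is an average of values $\nu(e_\alpha-g)$ with $g\le e_\alpha$ and $\tau(g)\le b/n\to0$. If convergence failed, there would be $\delta>0$ and projections $g_j\le e_\alpha$ with $\tau(g_j)\le2^{-j}$ and $\nu(e_\alpha-g_j)\le\nu(e_\alpha)-\delta$. Since $\bigvee_{i\ge j}g_i\downarrow0$, this contradicts continuity. The argument for $B_i(\alpha)$, an average of values $\nu(m+e_\alpha+g)$ with $g\le f_\alpha$, is the same.
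\end{proof}

\begin{theorem}\label{th:scope}
Call a capacity \emph{decomposable} if it is the sum of a functional and an invariant function.
\begin{enumerate}
\item All admissible capacities on $\PP(M)$ are decomposable if and only if the finite part of $M$ is abelian (possibly zero).
\item Let $M$ be $\sigma$-finite. All continuous admissible capacities on $\PP(M)$ are decomposable if and only if $M$ has no summand of type I$_n$ with $2\le n<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Rotations vanish on the abelian summand, and (\ref{eq:R}) holds for a rotation as soon as it holds for its pieces. So both conditions are sufficient, by Propositions~\ref{prop:crit}, \ref{prop:inf} and \ref{prop:fin}.

Conversely, suppose that the finite part is not abelian. Passing to a direct summand, we may assume that $M$ has a faithful tracial state $\tau$ and a nonzero rotation from $e$ to $f$. Put $c:=\tau(e)$ and
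\[
\nu(p):=4\tau(p)+\varphi(p),\qquad
\varphi(p):=\begin{cases}0,&\text{if }\tau(p)<c,\\ \tau(pe)^2,&\text{if }\tau(p)=c,\\ 1,&\text{if }\tau(p)>c.\end{cases}
\]
Then $\nu(e_\alpha)=4c+c^2\cos^4\alpha$. A decomposable capacity would give a linear combination of $1$, $\cos2\alpha$ and $\sin2\alpha$, so $\nu$ is not decomposable.

Let us show that $\nu$ is admissible. For options $a\le b$, the proof of Proposition~\ref{prop:weyl} gives $\tau([a>t])\le\tau([b>t])$. Hence $\varphi([a>t])\le\varphi([b>t])$, except possibly on the interval where both traces equal $c$. Suppose that this interval has length $\ell>0$. On it, $p:=[a>t]$ and $q:=[b>t]$ are constant, and its interior meets neither spectrum. We use an estimate of Davis--Kahan type \cite{daka}. Differentiating $\exp(-sa)p(1-q)\exp(sb)$ shows that
\[
p(1-q)=\int_0^\infty\exp(-sa)\,p\,(a-b)\,(1-q)\exp(sb)\,ds,
\]
where $\|\exp(-sa)p\|\,\|(1-q)\exp(sb)\|\le\exp(-s\ell)$. Thus $|\tau(p(1-q)e)|\le\tau(b-a)/\ell$, and the same bound holds for $(1-p)q$. As $p-q=p(1-q)-(1-p)q$, we get $\ell\,|\varphi(p)-\varphi(q)|\le4\tau(b-a)$. Therefore $\overline\nu(a)\le\overline\nu(b)$, which completes (i).

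For (ii), a summand of type I$_n$ has the form $L^\infty(\Omega,\mu;\MM_n)$ with $\mu$ a probability measure. Let $\nu$ be the above capacity on $\MM_n$. Then $p\mapsto\int_\Omega\nu(p(\cdot))\,d\mu$ is admissible, and constant rotations show that it is not decomposable. It is continuous by dominated convergence, since monotone sequences in $\PP(\MM_n)$ are eventually constant.
\end{proof}

\section{Application: evaluation of observables}\label{sec:appl}
In this section $M=B(\HH)$, where $\HH$ is a separable infinite-dimensional complex Hilbert space. An option is an observable whose measured value is a payoff, and $a\le b$ means that $b$ has at least the expected payoff of $a$ in every state.

\subsection{Comonotonic additivity}
A real function $\Phi$ on self-adjoint operators is \emph{comonotonically additive} if $\Phi(f(a)+g(a))=\Phi(f(a))+\Phi(g(a))$ for all $a$ and all continuous nondecreasing real functions $f,g$. For $1\le i\le\infty$, put
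\[
\lambda_i(a):=\sup\{t\mid\operatorname{rank}[a>t]\ge i\}.
\]
These are the min-max eigenvalues of $a$, counted from the top, and $\lambda_\infty(a)$ is the maximum of the essential spectrum. Schmeidler's theorem takes the following form.

\begin{corollary}\label{cor:sch}
A real function $\Phi$ on the self-adjoint part of $B(\HH)$ is monotone and comonotonically additive if and only if
\[
\Phi(a)=\omega(a)+\sum_{1\le i\le\infty}\big(v_i\,\lambda_i(a)-w_i\,\lambda_i(-a)\big),
\]
where $\omega$ is a positive functional and the weights $v_i,w_i$ are nonnegative and summable.
\end{corollary}
\begin{proof}
Each of the functions $\lambda_i(a)$ and $-\lambda_i(-a)$ is monotone and commutes with continuous nondecreasing functions of $a$, which gives sufficiency.

Conversely, let $\nu$ be the restriction of $\Phi$ to projections. For $s\ge0$, the function $s\mapsto\Phi(sp)$ is additive and monotone, hence linear. Comonotonic additivity then gives $\Phi=\overline\nu$ on $\CC_{\{0,1\}}(M)$, so $\nu=\omega+G$ by Theorem~\ref{th:uni}. The conjugacy classes of projections form a chain: first the finite ranks, then the class of infinite rank and corank, then the finite coranks. So $G$ is a nonnegative summable combination of the indicators of the conditions $\operatorname{rank}p\ge i$ and $\operatorname{rank}(1-p)<i$, for $1\le i\le\infty$. Their integrals are $\lambda_i(a)$ and $-\lambda_i(-a)$. This proves the formula on $\CC_{\{0,1\}}(M)$. Both sides are monotone and satisfy $\Phi(2a)=2\Phi(a)$ and $\Phi(a+s)=\Phi(a)+s\Phi(1)$. They are therefore norm-continuous, and agree everywhere.
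\end{proof}

In the language of aggregation, only a weighted mean plus an ordered weighted average remains. More generally, for $n$ criteria described by the algebra $B(\HH)^n$, an invariant capacity is an isotone function on a product of $n$ chains. The nonadditive part thus lives on a distributive lattice, an infinite version of the lattice $k^n$ of \cite{grla}.

\subsection{The Born rule}
\begin{corollary}\label{cor:born}
Let $F$ be an admissible generalized capacity on $\DD_R(B(\HH))$, and put $x(p):=\rho_0+(\rho_k-\rho_0)p$. Assume that $F(x(p_i))\to F(\rho_0)$ whenever $p_i\downarrow0$, and $F(x(p_i))\to F(\rho_k)$ whenever $p_i\uparrow1$. Then $\overline F(a)=\tr(Da)$ for a positive trace-class operator $D$. In particular, every continuous normalized admissible capacity has the form $\nu(p)=\tr(Dp)$ with $D$ a density operator.
\end{corollary}
\begin{proof}
Write $F=\omega+G$ as in Theorem~\ref{th:bi}, and take $p_i\downarrow0$ of infinite rank and corank. All the $x(p_i)$ and $x(1-p_i)$ are conjugate, so $G$ takes one value $c$ on them. Since $\omega$ is positive,
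\[
0\le c-G(\rho_0)\le F(x(p_i))-F(\rho_0)\to0,
\]
and similarly $G(\rho_k)=c$. Hence $G$ is constant, and equal to $G(0)=0$. The assumption now says that $\omega$ is countably additive, so it is normal.
\end{proof}

\begin{quote}
\textbf{Example 2:} Let $\xi$ be a unit vector, let $w_+,w_-$ be continuous nondecreasing maps of $[0,1]$ onto itself, and let $\lambda>0$. The bicapacity
\[
F(p-q):=w_+(\|p\xi\|^2)-\lambda\,w_-(\|q\xi\|^2)
\]
is the model of cumulative prospect theory \cite{tvka}, applied to the outcome probabilities in the state $\xi$. Its integral is monotone on every commuting family of options. By Corollary~\ref{cor:born}, monotonicity on all options forces $F$ to be linear. Then $\lambda=1$, because $F(-1)=-F(1)$, and $w_+,w_-$ are additive, hence equal to the identity. $\Box$
\end{quote}

\section{Concluding remarks}
We have determined when natural interpolation is monotone on the projection lattice of a properly infinite algebra, for unipolar and bipolar scales with any finite number of reference levels. On Boolean lattices every capacity is allowed. Here the nonadditive part can depend only on the conjugacy class of an option, and a single linear part serves for gains, for losses, and between all reference levels.

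For capacities, Theorem~\ref{th:scope} gives the exact range of this rigidity. We have not treated bicapacities on algebras of type II$_1$. Nor have we described all admissible capacities on $\MM_n$, where the decomposition fails and Proposition~\ref{prop:two} gives only an approximate form of (\ref{eq:R}).

\begin{thebibliography}{99}
\bibitem{bgm} U. Bader, T. Gelander and N. Monod. A fixed point theorem for $L^1$ spaces. \emph{Invent. Math.}, 189:143--148, 2012.
\bibitem{buwr} L. J. Bunce and J. D. M. Wright. The Mackey--Gleason problem. \emph{Bull. Amer. Math. Soc.}, 26:288--293, 1992.
\bibitem{cmmm} S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci and L. Montrucchio. Commutativity, comonotonicity, and Choquet integration of self-adjoint operators. \emph{Rev. Math. Phys.}, 30, 2018.
\bibitem{cho} G. Choquet. Theory of capacities. \emph{Ann. Inst. Fourier}, 5:131--295, 1953.
\bibitem{dav} E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. \emph{J. London Math. Soc.}, 37:148--157, 1988.
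\bibitem{daka} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation, III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.
\bibitem{gle} A. M. Gleason. Measures on the closed subspaces of a Hilbert space. \emph{J. Math. Mech.}, 6:885--893, 1957.
\bibitem{grla} M. Grabisch and Ch. Labreuche. Bipolarization of posets and natural interpolation. arXiv:0804.2819, 2008.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.
\bibitem{kari} R. V. Kadison and J. R. Ringrose. \emph{Fundamentals of the Theory of Operator Algebras}, volume II. Academic Press, 1986.
\bibitem{kos} G. A. Koshevoy. Distributive lattices and products of capacities. \emph{J. Math. Anal. Appl.}, 219:427--441, 1998.
\bibitem{kwpe} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34:43--68, 1970.
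\bibitem{lov} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.
\bibitem{low} K. L\"owner. \"Uber monotone Matrixfunktionen. \emph{Math. Z.}, 38:177--216, 1934.
\bibitem{nawa1} M. Nagisa and Y. Watatani. Non-linear traces on matrix algebras, majorization, unitary invariant norms and 2-positivity. arXiv:2109.02031, 2021.
\bibitem{nawa2} M. Nagisa and Y. Watatani. Non-linear traces on the algebra of compact operators and majorization. arXiv:2209.05397, 2022.
\bibitem{nin} R. Ninomiya. Non-linear traces of Choquet type on AF algebras. arXiv:2601.14016, 2026.
\bibitem{sch} D. Schmeidler. Integral representation without additivity. \emph{Proc. Amer. Math. Soc.}, 97:255--261, 1986.
\bibitem{tvka} A. Tversky and D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. \emph{J. Risk Uncertainty}, 5:297--323, 1992.
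\end{thebibliography}

\end{document}
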